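# Partially Observed Stellar Dynamics: Line-of-Sight Velocities Do Not Determine the Mass of a Spherical Galaxy

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamical mass estimation recovers the gravitational potential of a galaxy from the sky positions and line-of-sight velocities of its stars, with the other three phase-space coordinates hidden. For spherical systems in equilibrium, Dejonghe & Merritt (1992) showed that the distribution of these observables determines the hidden phase-space distribution when the potential is known. They left undecided whether it also determines the potential. We show that it does not. We take the observations of a nonlinear system and lift them to an equilibrium of a linear one. This gives two explicit galaxies, with nonnegative distribution functions and nonnegative, nonincreasing mass densities, whose observations agree exactly at every radius and velocity. Their masses within the outermost star differ by a factor of four, and their central densities differ by a factor of four in the opposite direction. We also construct an infinite-dimensional family of potentials, each of which supports a stellar population indistinguishable from one in a homogeneous ball.

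## 1 Introduction

Much of what is known about dark matter in dwarf and elliptical galaxies comes from a single, partial snapshot of their stars. Typically one measures two position coordinates on the sky and the velocity along the line of sight. If only the density and velocity dispersion are used, a change in the mass profile can be offset by a change in the shapes of the orbits. This is the *mass–anisotropy degeneracy* (Binney & Mamon, 1982).

The usual remedy is to use more of the line-of-sight velocity distribution. The most one can have is the whole joint law of the three observed coordinates, called the *projected distribution function*. Dejonghe & Merritt (1992) showed that it determines the phase-space distribution in a given spherical potential, and that nonnegativity of that distribution restricts the potential. This leads to the following question, which to our knowledge has remained open.

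> *Does the projected distribution function of a spherical equilibrium determine the gravitational force in the region occupied by the stars?*

We state it in the framework of Gu, Chien & Greenewald (2025). Their idea is that the marginal laws of a partially observed population can be lifted to a latent space once a dynamics model is specified. For linear models the mechanism is explicit: the flow carries hidden coordinates into the observed ones. They call a system *ensemble observable* when the lift is unique even though a potential is unknown, and they assume this property in their consistency theorem.

A homogeneous ball of matter has linear dynamics. We use it as the dynamics prior for data that it did not generate. In equilibrium, the prior forces a symmetry between an observed position and the observed velocity. Certain nonlinear galaxies have this symmetry for an unrelated reason. We compute the lift of their data and prove that it is nonnegative, so that it describes a second galaxy. The answer to the question is therefore no (Theorems 3.2 and 3.4).

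**Related works** Higher velocity moments are used to constrain the potential by Merrifield & Kent (1990), Łokas (2002) and Richardson & Fairbairn (2014), and full velocity distributions by Gerhard (1993) and Merritt & Saha (1993). Read et al. (2021) compare several methods on simulated data. These works show that the additional information is useful, but do not prove uniqueness over unrestricted potentials. Valluri et al. (2004) give numerical evidence of indeterminacy for axisymmetric models. We know of no earlier pair of spherical equilibria that have different forces on the stars and exactly the same projected distribution function.

Ensemble observability for linear systems is due to Zeng et al. (2016). Recent work recovers a potential from time-dependent densities in Brownian, quantum and Vlasov dynamics (Klatt et al., 2023; Lauritsen et al., 2026; Le Bouëdec, 2026). There the initial latent state is given, whereas here it is unknown.

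From Gu et al. (2025) we take the formulation, and our lift resembles their use of a linear prior. Our proofs do not rely on their theorems. The building blocks of our explicit lift are the spheroidal models of Osipkov (1979) and Merritt (1985). Appendix B uses the fundamental solutions of Riesz (1949), and the observation, familiar from tensor tomography, that certain derivatives are invisible to projection (Sharafutdinov, 1994).

**Notation** For a position $x\in\mathbb R^3$ and a velocity $v\in\mathbb R^3$, write
$$r=|x|,\quad s=|x|^2,\quad w=|v|^2,\quad e=s+w,\quad p=x\cdot v,\quad \ell=|x\times v|^2=sw-p^2 .$$
Thus $e\ge2\sqrt\ell$. The projected radius is $R=(x_1^2+x_2^2)^{1/2}$. We write $t_+=\max(t,0)$, $\Theta$ for the Heaviside function, $B$ for the Beta function, and $(\frac12)_k=\frac12\cdot\frac32\cdots(k-\frac12)$. The gravitational constant is $1$.

## 2 Latent Mass Inference

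The latent state of a star is $(x,v)\in\mathbb R^6$. It evolves by
$$\dot x=v,\qquad \dot v=-\nabla\Phi(x),\tag{1}$$
where the potential $\Phi$ is *unknown*. The observation map is $g(x,v)=(x_1,x_2,v_3)$. A population with phase-space density $f$ has projected distribution function
$$g_\sharp f(x_1,x_2,v_3)=\int_{\mathbb R^3} f(x,v)\,dx_3\,dv_1\,dv_2 .\tag{2}$$
In equilibrium $f$ does not depend on time, so (2) is the observed marginal at every time. We adapt the definition of Gu et al. (2025) to this setting.

**Definition 1** ($\mathcal C$-ensemble observability in equilibrium). Let $\mathcal C$ be a class of potentials. The system (1)–(2) is *$\mathcal C$-ensemble observable* if the following holds for all equilibria $f_0,f_1$ of potentials $\Phi_0,\Phi_1\in\mathcal C$: whenever $g_\sharp f_0=g_\sharp f_1$, we have $f_0=f_1$ and $\nabla\Phi_0=\nabla\Phi_1$ on the region occupied by the stars.

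The theorem of Dejonghe and Merritt concerns a class with one element. Their question concerns the class of all spherical potentials.

**Theoretical assumptions** Since our answer is negative, we work in a restrictive class. It excludes negative mass, infinite mass, central singularities and heavy tails.

**Assumption 2.1** (Potentials and equilibria). A potential is *admissible* if it is radial and
$$\Phi'(r)=\frac{M(r)}{r^2},\qquad M(r)=4\pi\int_0^r\rho(t)\,t^2\,dt,$$
for a bounded, compactly supported mass density $\rho\ge0$. An *equilibrium* of $\Phi$ is a bounded, compactly supported function $f\ge0$ with positive integral that is invariant under the flow of (1) and under $(x,v)\mapsto(Ox,Ov)$ for all orthogonal $O$.

Admissible forces are Lipschitz, so the flow is well defined. The density $\rho$ includes dark matter and need not be proportional to the stellar density $\nu=\int f\,dv$. We do not normalize $f$, since equal projections have equal integrals.

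## 3 Lifting the Observations with a Linear Dynamics Prior

We first find a condition that the linear prior imposes on the observations. We then give a nonlinear system that satisfies it, and lift the observations of that system.

### 3.1 The linear prior

Inside a ball of density $3/(4\pi)$ we have $\Phi=r^2/2$, and (1) becomes the linear state space model $\dot x=v$, $\dot v=-x$. It conserves $e$ and $\ell$.

**Proposition 3.1.** *For an equilibrium whose stars lie inside this ball, $(x_1,v_3)$ and $(v_3,x_1)$ have the same law.*

*Proof.* The flow at time $\pi/2$ is $(x,v)\mapsto(v,-x)$, so $(x_1,v_3)$ has the law of $(v_1,-x_3)$. By orthogonal invariance this is the law of $(v_3,x_1)$. ∎

### 3.2 A nonlinear system with the same symmetry

Let $V$ be decreasing on $[0,s_*]$ with $V(s_*)=0$. Suppose that an admissible potential equals $-V(r^2)/2$ for $r^2\le s_*$. Then
$$f=\mathbf 1\{s<s_*,\ w<V(s)\}\tag{3}$$
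is the indicator of negative energy, so it is an equilibrium with isotropic velocities. It is the stellar polytrope of index $3/2$, also called a waterbag.

If the graph of $V$ is symmetric about the diagonal, then (3) is invariant under $x\leftrightarrow v$. It therefore satisfies the conclusion of Proposition 3.1, whether or not its dynamics are linear. A simple nonlinear choice is the hyperbola $V(s)=a/(1+s)-1$.

### 3.3 The explicit lift

Fix $1<a\le4$ and let $r_*=\sqrt{a-1}$. Define two mass densities, both zero for $r>r_*$, by
$$\rho_0(r)=\frac{a\,(3-r^2)}{4\pi(1+r^2)^3},\qquad \rho_1(r)=\frac3{4\pi}\qquad(r\le r_*).$$
Both are nonnegative and nonincreasing. Their potentials $\Phi_0,\Phi_1$ have enclosed masses
$$M_0(r)=\frac{a\,r^3}{(1+r^2)^2},\qquad M_1(r)=r^3\qquad(r\le r_*).\tag{4}$$
For $0<b\le1$ let
$$\Delta_b=1+be+b^2\ell,\qquad U_b=\sqrt b\,\Big(\frac{ab}{\Delta_b}-1\Big)_+^{1/2}.\tag{5}$$
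Each $U_b$ is an Osipkov–Merritt model for the linear prior. Define
$$f_0=\mathbf 1\{(1+s)(1+w)<a\},\qquad f_1=\frac2\pi\int_0^1\frac{\partial_bU_b}{\sqrt{1-b}}\,db .\tag{6}$$

**Theorem 3.2** (Exact mass–anisotropy degeneracy). *For every $1<a\le4$, $f_0$ is an equilibrium of $\Phi_0$ and $f_1$ is an equilibrium of $\Phi_1$. Both populations occupy the ball $r<r_*$, and*
$$g_\sharp f_0=g_\sharp f_1\quad\text{everywhere on }\mathbb R^3.$$
*However, $\rho_0(0)=a\,\rho_1(0)$ and $M_1(r_*)=a\,M_0(r_*)$. In particular, (1)–(2) is not ensemble observable over the admissible potentials.*

The proof is in Appendix A. We show that the projection of $U_b$ is an Abel transform, in the scale $b$, of the projections of dilated copies of (3). Formula (6) inverts that transform. The inverse is nonnegative because $U_b$ is nondecreasing in $b$ when $a\le4$.

The common stellar density is $\nu=\frac{4\pi}3\big(\frac a{1+r^2}-1\big)_+^{3/2}$, which is at most a constant multiple of each $\rho_i$. The stars can therefore carry a positive share of the mass in both models, with the remainder supplied by dark matter of nonnegative density.

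**Corollary 3.3** (No consistent mass estimator). *Take $a=4$. Let $\widehat M$ be any estimator of $M(r_*)$ based on the sky positions and line-of-sight velocities of any number of independently sampled stars. In at least one of the two models, $\widehat M$ is wrong by a factor of at least $2$ with probability at least $1/2$. The same holds for the central density.*

*Proof.* The estimator has the same law in both models. Let $m=2M_0(r_*)=M_1(r_*)/2$. One of the events $\{\widehat M\ge m\}$ and $\{\widehat M\le m\}$ has probability at least $1/2$. The argument for $\rho(0)$ is identical. ∎

### 3.4 An infinite-dimensional family

The hyperbola gives a closed form, but the degeneracy does not depend on it. Every sufficiently small analytic deformation of the line $s+w=1$ of the following symmetric form also works.

**Theorem 3.4** (Degeneracy with a free function). *Let $\chi$ be holomorphic on $\{|z|<10^5\}$ and real on the real axis, with $\chi(0)=0$ and $|\chi|\le1$.*

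*(i) The function $f_0^\chi=\mathbf 1\{e<2,\ e+\chi(sw)<1\}$ is an equilibrium of an admissible potential $\Phi_\chi$ and occupies the unit ball. Different $\chi$ give different forces in this ball, and $\chi=0$ gives the homogeneous ball.*

*(ii) The homogeneous unit ball has an equilibrium $f_1^\chi$ with $g_\sharp f_1^\chi=g_\sharp f_0^\chi$ almost everywhere. It takes values in $[\frac{11}{12},\frac{13}{12}]$ on $\{e<2,\ e+\chi(\ell)<1\}$ and vanishes elsewhere.*

The proof is in Appendix B. The radius $10^5$ is not optimized.

## 4 Example: The Factor-Four Pair

**Observations** Integrating $f_0$ gives the data shared by the two galaxies of Theorem 3.2:
$$g_\sharp f_i=\frac{2\pi a}{\sqrt{1+R^2}}\Big(\arctan\zeta-\frac{\zeta}{1+\zeta^2}\Big),\qquad \zeta=\Big(\frac{a}{(1+R^2)(1+v_3^2)}-1\Big)_+^{1/2}.$$
For $a=4$ the stars extend to $r_*=\sqrt3$, and the galaxies compare as follows.

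| | Model 0 | Model 1 |
|---|---|---|
| Central mass density | $3/\pi$ | $3/(4\pi)$ |
| Mass within $r=1$ | $1$ | $1$ |
| Mass within $r_*$ | $3\sqrt3/4$ | $3\sqrt3$ |
| Circular speed at $r_*$ | $\sqrt3/2$ | $\sqrt3$ |
| Velocities | isotropic | radially biased |

The profiles (4) cross at $r^2=\sqrt a-1$. This is exactly where $d\log\nu/d\log r=-3$, the radius at which Wolf et al. (2010) found the mass to be insensitive to anisotropy.

**Hidden velocities** Let $P_r=\int v_r^2f_1\,dv$ be the radial pressure of model 1, and let $P_t$ be the same moment for one tangential component. In model 0 both moments equal
$$P_0=\frac{4\pi}{15}\Big(\frac a{1+s}-1\Big)_+^{5/2}.$$

**Proposition 4.1.** *As functions of $s=r^2$,*
$$P_r(s)=\int_s^{\infty}\Big(\frac\nu2+P_0\Big)\,ds',\qquad P_r-P_t=sP_0 .$$

The proof, in Appendix C, includes a direct check that these pressures reproduce the observed dispersion.

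Proper motions, used to measure anisotropy by Leonard & Merritt (1989), do separate the two models. On the sky, the radial and tangential velocity variances are equal in model 0. By Proposition 4.1, in model 1 they differ by $R^2$ times the line-of-sight variance.

## 5 Conclusion

We have shown that sphericity, equilibrium and nonnegativity do not suffice to recover a mass profile from complete line-of-sight data. Lifting the data through a linear dynamics prior can produce a second galaxy, with a mass that differs by a factor of four. Any uniqueness theorem must therefore restrict the models further or use additional observations.

Our distribution functions are bounded but discontinuous at the edge of their support, and all our mass densities have cores. We do not address dynamical stability. Whether uniqueness holds for smooth or for generic distribution functions, and whether a cusp and a core can be exactly degenerate, are left for future work.

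## A Proofs for the Explicit Lift

### A.1 Nonnegativity

**Lemma A.1.** *Let $1<a\le4$. For each $(x,v)$, the function $b\mapsto U_b$ is absolutely continuous and nondecreasing on $(0,1]$, and it vanishes for $b\le1/a$. Moreover, $0\le f_1\le4$, and $f_1>0$ exactly when $1+e+\ell<a$.*

*Proof.* Put $Z(b)=b/\Delta_b$, so that $U_b=\sqrt b\,(aZ-1)_+^{1/2}$. Since $Z\le b$, we have $U_b=0$ for $b\le1/a$.

Suppose $\ell\ge1$. Then
$$1/Z=1/b+b\ell+e\ge4\sqrt\ell\ge a .$$
Hence $U_b=0$ for all $b$, $f_1=0$, and $1+e+\ell\ge a$.

Suppose $\ell<1$. Then $Z'=(1-b^2\ell)/\Delta_b^2$ is nonincreasing on $(0,1]$ and takes values in $(0,1]$. If $aZ(1)\le1$, that is, if $1+e+\ell\ge a$, then again $U_b=0$ for all $b$. Otherwise $aZ(b_0)=1$ for a unique $b_0<1$. The function $U_b$ is continuous and vanishes for $b\le b_0$, while for $b>b_0$
$$2\,\partial_bU_b=\sqrt{\frac{aZ-1}{b}}+\frac{\sqrt b\,aZ'}{\sqrt{aZ-1}}>0 .$$
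The first term is at most $\sqrt a$. By concavity, $aZ(b)-1\ge aZ'(b)(b-b_0)$, so the second term is at most $\sqrt{a/(b-b_0)}$. Thus $U_b$ is absolutely continuous, and
$$0<f_1\le\frac{\sqrt a}\pi\int_{b_0}^1\frac{1+(b-b_0)^{-1/2}}{\sqrt{1-b}}\,db\le\frac{\sqrt a\,(2+\pi)}{\pi}\le4 .\qquad∎$$

### A.2 The main identity

For $0<\gamma\le1$ let
$$X_\gamma=(1+\gamma s)(1+\gamma w),\qquad W_\gamma=\mathbf 1\{X_\gamma<a\gamma\},$$
so that $W_1=f_0$. Write $z=x_3$. Integration over $v_1,v_2$ gives
$$g_\sharp W_\gamma=\pi\int_{|z|<\sqrt a}\Big(\frac a{1+\gamma(R^2+z^2)}-\frac1\gamma-v_3^2\Big)_+dz .\tag{7}$$
This vanishes for $\gamma\le1/a$ and is at most $2\pi a^{3/2}$. It is Lipschitz in $\gamma$ and continuous in $a$.

**Lemma A.2.** *For all $a>0$ and $0<b\le1$, at every point $(x_1,x_2,v_3)$,*
$$2\,g_\sharp U_b=\int_0^b\frac{g_\sharp W_\gamma}{\sqrt{b-\gamma}}\,d\gamma .\tag{8}$$

*Proof.* Displaying the dependence on $a$, we have
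$$U_b^{(a)}(x,v)=\sqrt b\,U_1^{(ab)}(\sqrt b\,x,\sqrt b\,v),\qquad W_\gamma^{(a)}(x,v)=W_{\gamma/b}^{(ab)}(\sqrt b\,x,\sqrt b\,v).$$
It therefore suffices to treat $b=1$.

Both sides of (8) are then nonnegative continuous functions of $a$ that vanish for $a\le1$. By uniqueness of the Laplace transform in the variable $\log a$, it is enough to show that they have the same finite transform
$$\mathcal M[\,\cdot\,]=\mu\int_0^\infty(\,\cdot\,)\,a^{-\mu-1}\,da\qquad\text{for every }\mu>2.$$
All changes in the order of integration below follow from Tonelli's theorem. Direct integration gives
$$\mathcal M[W_\gamma]=\gamma^\mu X_\gamma^{-\mu},\qquad \mathcal M[2U_1]=\Delta_1^{-\mu}\int_1^\infty\frac{\lambda^{-\mu}\,d\lambda}{\sqrt{\lambda-1}}=B_\mu\,\Delta_1^{-\mu},$$
where $B_\mu=B(\frac12,\mu-\frac12)$. So we must prove
$$B_\mu\;g_\sharp\big(\Delta_1^{-\mu}\big)=\int_0^1\frac{\gamma^\mu}{\sqrt{1-\gamma}}\;g_\sharp\big(X_\gamma^{-\mu}\big)\,d\gamma .\tag{9}$$

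Set $\Pi(\gamma)=(1+\gamma R^2)^{1/2-\mu}(1+\gamma v_3^2)^{1-\mu}$. On the right of (9), the position and velocity integrals separate:
$$g_\sharp\big(X_\gamma^{-\mu}\big)=\frac{\pi B_\mu}{\mu-1}\,\gamma^{-3/2}\,\Pi(\gamma).\tag{10}$$

For the left side, let $S=I+xx^\top$. Then $\det S=1+s$, $S_{33}=1+z^2$, and
$$\Delta_1=(1+s)(1+w)-p^2=(1+s)\,(1+v^\top S^{-1}v).$$
Completing the square writes $v^\top S^{-1}v$ as $v_3^2/S_{33}$ plus a translated positive quadratic form in $(v_1,v_2)$ of determinant $S_{33}/\det S$. Hence
$$\int\Delta_1^{-\mu}\,dv_1\,dv_2=\frac\pi{\mu-1}\,\frac{(1+R^2+z^2)^{1/2-\mu}}{(1+z^2)^{1/2}}\Big(1+\frac{v_3^2}{1+z^2}\Big)^{1-\mu}.$$
With $\gamma=1/(1+z^2)$, this equals $\frac{\pi}{\mu-1}\gamma^\mu\,\Pi(\gamma)$. Counting both signs of $z$, the measure $dz$ becomes $\gamma^{-3/2}(1-\gamma)^{-1/2}d\gamma$. Therefore
$$g_\sharp\big(\Delta_1^{-\mu}\big)=\frac\pi{\mu-1}\int_0^1\frac{\gamma^{\mu-3/2}}{\sqrt{1-\gamma}}\,\Pi(\gamma)\,d\gamma<\infty .$$
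Together with (10), this proves (9). ∎

### A.3 Proof of Theorem 3.2

*Equilibrium.* By (4), we may normalize $\Phi_0=-V(r^2)/2$ on $r\le r_*$, where $V(s)=a/(1+s)-1$. So $f_0$ is an equilibrium of the form (3).

By Lemma A.1, $f_1$ is a bounded nonnegative function of $(e,\ell)$ that is positive exactly on $\{1+e+\ell<a\}$. This set lies over the ball $r<r_*$, where the dynamics are linear, and the linear flow preserves both the set and $f_1$. Thus $f_1$ is an equilibrium of $\Phi_1$. Both populations have positive spatial density exactly on $r<r_*$.

*Equality of the observations.* Fix $(x_1,x_2,v_3)$ and put $u(b)=g_\sharp U_b$ and $\omega(\gamma)=g_\sharp W_\gamma$. By Lemma A.1 and Tonelli's theorem, $u$ is absolutely continuous, with $u'(b)=g_\sharp(\partial_bU_b)$ for almost every $b$. By (7), $\omega$ is Lipschitz and vanishes near $0$. Differentiating the convolution (8) gives
$$2u'(b)=\int_0^b\frac{\omega'(\gamma)}{\sqrt{b-\gamma}}\,d\gamma\qquad\text{for almost every }b .$$
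Since $\omega'$ is bounded, Fubini's theorem yields
$$g_\sharp f_1=\frac2\pi\int_0^1\frac{u'(b)}{\sqrt{1-b}}\,db=\frac1\pi\int_0^1\omega'(\gamma)\int_\gamma^1\frac{db}{\sqrt{(1-b)(b-\gamma)}}\,d\gamma=\omega(1)=g_\sharp f_0 .$$
The ratios of the masses and of the central densities follow from (4). ∎

## B Proofs for the Infinite-Dimensional Family

Let $K=10^5$. For $|z|\le K/2$, the Schwarz lemma and Cauchy's estimates give
$$|\chi(z)|\le|z|/K,\qquad|\chi'(z)|\le2/K,\qquad|\chi''(z)|\le8/K^2 .\tag{11}$$
Put
$$\tau=1-e-\chi(\ell),\qquad \Box=\partial_e^2-\partial_\ell\,\ell\,\partial_\ell,\qquad \mathcal E=e\,\partial_e+2\ell\,\partial_\ell .$$
Because $sw=\ell+p^2$, the function $f_0^\chi$ fails to be invariant under the linear flow only through its dependence on $p^2$. We expand it in powers of $p^2$ and replace each term by a function of $(e,\ell)$ with the same projection.

### B.1 Removing the non-conserved variable

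Let $\mathcal S$ be the class of finite sums $\sum_{j\ge0}G_j(e,\ell)\,\Theta^{(j)}(\tau)$, with each $G_j$ analytic near $[0,2]\times[0,1]$. This class is closed under $\partial_e$, $\partial_\ell$, $\Box$ and $\mathcal E$.

In the ball $\{e<2\}\subset\mathbb R^6$, the set $\{\tau\ge0\}$ is compact. On $\{\tau=0\}$ the radial derivative of $\tau$ is nonzero, by (11). Elements of $\mathcal S$ therefore define compactly supported distributions in this ball, which we extend by zero. The chain rule applies to them, as do the usual identities $\tau\Theta^{(j+1)}(\tau)=-j\Theta^{(j)}(\tau)$.

**Lemma B.1.** *For $G\in\mathcal S$ and $k\ge1$,*
$$g_\sharp\big(p^{2k}\,\Box^kG\big)=(-1)^k(\tfrac12)_k\;g_\sharp\Big(\prod_{j=1}^k\big(\mathcal E+\tfrac52-j\big)G\Big).$$

*Proof.* Let $D=\sum_{i=1}^3\partial_{x_i}\partial_{v_i}$. Each summand differentiates in one of the variables $v_1,v_2,x_3$ that (2) integrates out. Hence $g_\sharp(Du)=0$ for every compactly supported distribution $u$.

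From $\nabla_x\ell=2(wx-pv)$ and $\nabla_v\ell=2(sv-px)$ we obtain
$$\nabla_xe\cdot\nabla_ve=4p,\qquad\nabla_xe\cdot\nabla_v\ell=\nabla_x\ell\cdot\nabla_ve=0,\qquad\nabla_x\ell\cdot\nabla_v\ell=-4p\ell,$$
as well as $De=0$ and $D\ell=-4p$. Thus $DG=4p\,\Box G$. We also have $(x\cdot\nabla_x+v\cdot\nabla_v)G=2\mathcal EG$, and $D\varphi(p)=3\varphi'(p)+p\varphi''(p)$ for smooth $\varphi$. The product rule now gives
$$D\big(p^{2k-1}G\big)=4p^{2k}\,\Box G+(4k-2)\,p^{2k-2}\big(\mathcal E+k+\tfrac12\big)G .$$
Apply this to $\Box^{k-1}G$ and use $\mathcal E\,\Box=\Box\,(\mathcal E-2)$. We get
$$g_\sharp\big(p^{2k}\Box^kG\big)=-\big(k-\tfrac12\big)\,g_\sharp\Big(p^{2k-2}\,\Box^{k-1}\big(\mathcal E+\tfrac52-k\big)G\Big).$$
The claim follows by induction. ∎

### B.2 Inverting the wave operator

Let $h_k=\partial_\ell^k(\tau^k)/k!$.

**Lemma B.2.** *For each $k\ge1$ there is a function $J_k$, holomorphic on $\{|e|<8,\ |\ell|<16\}$ and real at real points, such that $J_k$ is divisible by $\tau^{2k}$,*
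$$\Box^kJ_k=h_k,\qquad\text{and}\qquad|J_k|\le\frac{25^{-k}}{(2k)!}.$$

*Proof.* Write $\ell=|Y|^2/4$ with $Y\in\mathbb R^2$. Then $\Box$ is the wave operator $\partial_e^2-\Delta_Y$ acting on radial functions. By Riesz (1949), the function
$$\frac{(t^2-|Y|^2)^{k-3/2}}{2\pi\,(2k-2)!}\,\mathbf 1\{t>|Y|\}$$
is a fundamental solution of $(\partial_t^2-\Delta_Y)^k$ on $\mathbb R^{1+2}$. So is its reflection in $t$.

For $\xi$ in the unit disc of $\mathbb R^2$, set $\ell_t=\ell+\sqrt\ell\,t\xi_1+t^2|\xi|^2/4$. If $|e|<8$, $|\ell|<16$ and $|t|\le10$, then $|\ell_t|\le81$. By (11), the map $t\mapsto1-e-\chi(\ell_t)$ sends the complex disc $|t|\le10$ into itself with Lipschitz constant at most $18/K$. Its fixed point $t_*$ is holomorphic in $(e,\sqrt\ell)$. The map sends $0$ to $\tau$, so $|t_*|\le2|\tau|$. Define
$$J_k=\frac1{2\pi(2k-2)!}\int_{|\xi|<1}(1-|\xi|^2)^{k-3/2}\int_0^{t_*}t^{2k-1}\,h_k(e+t,\ell_t)\,dt\,d\xi .$$
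The substitution $\xi\mapsto-\xi$ shows that $J_k$ is even in $\sqrt\ell$, and hence holomorphic in $(e,\ell)$.

For real $e$ and $\ell\ge0$, the function $t\mapsto\tau(e+t,\ell_t)$ decreases on $[0,10]$. Consequently $J_k\Theta(\tau)$ is the convolution of the reflected fundamental solution with $h_k\Theta(\tau)$. Here we cut the source off at $\ell=K/2$. It vanishes for $e\ge2$, so only $t\le10$ contributes and the cutoff is never reached. It follows that $J_k$ is real and $\Box^kJ_k=h_k$ on the real region $\{\tau>0,\ \ell>0\}$. Both statements extend by analyticity.

For the bound, note that $|\tau(e+t,z)|\le20$ whenever $|t|\le10$ and $|z|<K$. Cauchy's estimate on a circle of radius $K/2$ gives $|h_k(e+t,\ell_t)|\le(40/K)^k$. Since $\int_{|\xi|<1}(1-|\xi|^2)^{k-3/2}d\xi=2\pi/(2k-1)$,
$$|J_k|\le\frac{(40/K)^k}{(2k)!}\,\sup_\xi|t_*|^{2k}.$$
The stated bound follows from $|t_*|\le10$, and divisibility by $\tau^{2k}$ follows from $|t_*|\le2|\tau|$. ∎

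### B.3 Proof of Theorem 3.4

*(i)* By (11), $s+w+\chi(sw)$ increases in $w$ for $s,w\in[0,2]$, and it equals $s$ at $w=0$. So $f_0^\chi$ has the form (3) with $s_*=1$, where $V$ solves
$$s+V(s)+\chi\big(sV(s)\big)=1 .\tag{12}$$
Implicit differentiation gives $V'=-(1+V\chi')/(1+s\chi')$. By (11), $|V'+1|\le10^{-2}$ and $|V''|\le10^{-2}$ on $[0,1]$.

The potential $\Phi_\chi=-V(r^2)/2$ therefore has density $-(3V'+2sV'')/(4\pi)>0$ in the unit ball. We take the density to be zero outside. The force determines $V$, because $V(1)=0$. Equation (12) then determines $\chi$ on an interval, and hence everywhere. For $\chi=0$ we get $V=1-s$, the homogeneous ball.

*(ii)* We proceed in three steps.

*Step 1: expansion.* Fix a polynomial $A(x_1,x_2,v_3)$. For real $\eta$ with $|\eta|<2$, let
$$I(\eta)=\int_{\{e<2\}}A\;\Theta\big(1-e-\chi(\ell+\eta p^2)\big)\,dx\,dv .$$
In polar coordinates on $\mathbb R^6$,
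$$I(\eta)=\int_{S^5}\int_0^{\sqrt{e_*}}A\big(g(t\theta)\big)\,t^5\,dt\,d\theta,\qquad e_*=1-\chi\big(e_*^2\,(\ell(\theta)+\eta\,p(\theta)^2)\big).$$
For complex $|\eta|<2$, the last equation is a contraction on $|e_*-1|\le\frac12$, uniformly in $\theta$. So $I$ extends holomorphically to $|\eta|<2$, and its Taylor series at $0$ converges at $\eta=1$. This gives
$$\int A\,f_0^\chi=\sum_{k\ge0}\frac1{k!}\big\langle p^{2k}\,\partial_\ell^k\Theta(\tau),\,A\big\rangle .\tag{13}$$

*Step 2: lifting each term.* For $k\ge1$, let $G_k=(-\partial_e)^k\big(J_k\Theta(\tau)\big)\in\mathcal S$. Since $\tau^{2k}$ divides $J_k$, derivatives of $J_k\Theta(\tau)$ of order at most $2k$ produce no terms supported on $\{\tau=0\}$. Hence
$$\Box^kG_k=(-\partial_e)^k\big(h_k\Theta(\tau)\big)=(-\partial_e)^k\partial_\ell^k\,\frac{\tau_+^k}{k!}=\partial_\ell^k\Theta(\tau).$$
By Lemma B.1 and the same divisibility, the $k$th term of (13) equals $\int A\,F_k\,\Theta(\tau)$, where
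$$F_k=\frac{(\frac12)_k}{k!}\prod_{j=1}^k\big(\mathcal E+\tfrac52-j\big)\,\partial_e^kJ_k=\frac{(\frac12)_k}{k!}\;\partial_\lambda^k\Big[\lambda^{3/2}\,(\partial_e^kJ_k)(\lambda e,\lambda^2\ell)\Big]_{\lambda=1}.$$
The second equality can be checked on monomials in $e$ and $\ell$.

*Step 3: summation.* Apply Cauchy's estimates with radius $1$ in $e$ and radius $\frac12$ in $\lambda$. Using $(\frac12)_k\le k!$ and $\binom{2k}{k}\ge2^k$, we obtain on $[0,2]\times[0,1]$
$$|F_k|\le2\cdot2^k\,\frac{(k!)^2}{(2k)!}\,25^{-k}\le2\cdot25^{-k}.$$
Thus $\sum_{k\ge1}|F_k|\le\frac1{12}$. Define
$$f_1^\chi=\Big(1+\sum_{k\ge1}F_k\Big)\,\mathbf 1\{e<2,\ \tau>0\}.$$
This is a function of $(e,\ell)$ with the stated range. Where it is positive we have $|\chi(\ell)|\le sw/K\le w$, and so $s<1$. It is therefore an equilibrium of the homogeneous unit ball.

By (13) and uniform convergence, $\int A\,f_1^\chi=\int A\,f_0^\chi$ for every polynomial $A$ in the observed coordinates. Both projections have compact support, so they agree almost everywhere. ∎

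## C Second Moments

*Proof of Proposition 4.1.* The Abel projection $\varphi\mapsto\int\varphi(R^2+z^2)\,dz$ is injective on bounded, compactly supported functions. By Theorem 3.2, $f_1$ therefore has spatial density $\nu$. Its pressures satisfy the Jeans equation for $\Phi_1$ and reproduce the observed second moment:
$$\partial_sP_r+\frac{P_r-P_t}{s}=-\frac\nu2,\qquad\int\Big(P_r-\frac{R^2}{s}(P_r-P_t)\Big)dz=\int P_0\,dz,\tag{14}$$
where $s=R^2+z^2$ in the integrals.

We first check that the claimed pressures solve (14). The first equation is immediate. For the second, integration by parts gives $\int P_r\,dz=\int z^2(\nu+2P_0)\,dz$. The definitions of $\nu$ and $P_0$ give $2(1+s)\,\partial_sP_0=-(\nu+5P_0)$, and so
$$\frac{d}{dz}\big[z(1+s)P_0\big]=(1+R^2)P_0-z^2(\nu+2P_0).$$
Integrating in $z$ yields $\int(P_r-R^2P_0)\,dz=\int P_0\,dz$, as required.

It remains to show that (14) has only one bounded, compactly supported solution. Let $(\delta P_r,\delta P_t)$ be the difference of two solutions. The first equation shows that $\delta P_r$ is locally Lipschitz on $s>0$, with $\delta P_r-\delta P_t=-s\,\partial_s\delta P_r$. Put $Q(\sigma)=\int\delta P_r(\sigma+z^2)\,dz$. The second equation becomes $(\sigma Q)'=0$ for $\sigma>0$. Since $Q$ has compact support, $Q=0$. Hence $\delta P_r=0$, and then $\delta P_t=0$. ∎
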